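# ACsurf: An Alias-Cancelling Method and the Limit of Variance Reduction in Discrete Stochastic Gradient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradients of expectations over discrete distributions are usually estimated with Reinforce, and many samplers try to lower its variance by making the samples dependent. We determine how much can be gained in this way for factorized distributions on $d$ variables with probabilities bounded away from zero. With $n\gg d^m$ evaluations of the objective, a new unbiased estimator, ACsurf, asymptotically removes the variance due to all interactions of order at most $2m$, although there are about $d^{2m}$ of them. At every fixed higher order it keeps the Monte Carlo variance, with constant one. We then prove that this is optimal for $d^m\ll n\ll d^{m+1}$: no estimator, even an adaptive or biased one, can do better at one order without doing worse than Monte Carlo at another. Each factor $d$ in the budget therefore buys exactly two orders of interaction. In particular, as soon as $n\gg d$, equally weighted samples remove the linear and quadratic parts of every objective.

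## 1 Introduction

Variational inference, reinforcement learning and architecture search all require the gradient of an objective

$$
\mathcal L(\theta)=\mathbb E_{x\sim p_\theta}[f(x)],\qquad g=\nabla\mathcal L(\theta)=\mathbb E[f(x)s(x)],\qquad s=\nabla_\theta\log p_\theta ,
$$

where $x$ consists of $d$ discrete variables and $f$ is expensive to evaluate. Reinforce [1] and its leave-one-out version LOORF [2] use $n$ independent samples and have variance of order $d/n$.

One way to improve on this is to couple the samples. ARM, DisARM and ARMS [3, 4, 5] use antithetic couplings. Mulet Arabi, Flowers, Mauch and Cardinaux [6] trace the error to the discrepancy between the sample and the distribution, and their estimator DBsurf corrects that discrepancy while sampling. These works leave open what the best estimator with a given number of evaluations can achieve, a question also raised in [7].

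Our contributions are:

- In Secs. 2.3 and 2.4 we construct an unbiased estimator, ACsurf. With $n\gg d^m$ evaluations it performs as if the best approximation to $f$ of order $2m$ were known and used as a control variate. Fitting that approximation would take on the order of $d^{2m}$ evaluations. The underlying sampler integrates arbitrary functions of independent inputs.
- In Sec. 2.5 we prove the matching lower bound, including the constant. For $d^m\ll n\ll d^{m+1}$, ACsurf is optimal at all orders simultaneously among the estimators that are asymptotically never worse than LOORF. For $1\ll n\ll d$, the optimal unbiased estimator in this sense is LOORF itself.

## 2 Method

### 2.1 Background

Let $p=p_1\otimes\dots\otimes p_d$, where each $p_i$ has at least two categories, all of probability at least $\delta$. Superscripts on $x$ index variables and subscripts index samples. The score has blocks $s_i=e_{x^i}-p_i$ for softmax logits, or $s_i=x^i-p_i$ for a Bernoulli logit. In both cases

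$$
\mathbb E s_i=0,\qquad \|s_i\|^2\le2,\qquad \delta d/2\le\tau:=\mathbb E\|s\|^2\le d ,
$$

and $s$ has $D\le d/\delta$ components.

A function of independent variables has an orthogonal ANOVA decomposition $f=\sum_{S\subseteq[d]}f_S$ [8]. The term $f_S$ depends only on the variables in $S$ and has mean zero in each of them. We say that $f$ has *order at most $t$* if $f_S=0$ for $|S|>t$. With $\|f\|^2=\mathbb Ef^2$, put

$$
f^{>t}=\sum_{|S|>t}f_S,\qquad V_\ell(f)=\sum_{|S|=\ell}\|f_S\|^2,\qquad \mathcal S_\kappa(f)=\sum_{\ell\ge1}\ell^\kappa V_\ell(f).
$$

Thus $\mathcal S_0(f)=\operatorname{Var}f$, and $\mathcal S_\kappa$ measures smoothness (see Sec. 3.2).

LOORF is the sample covariance of $f$ and $s$, so its mean squared error is

$$
\frac{\mathbb E[(f-\mathbb Ef)^2\|s\|^2]-\|g\|^2}{n}+\frac{\tau\operatorname{Var}f+\|g\|^2}{n(n-1)}. \tag{1}
$$

In high dimension $\|s\|^2$ can be replaced by $\tau$, since every function $h$ satisfies (Appendix A.1)

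$$
\big|\mathbb E[h^2\|s\|^2]-\tau\|h\|^2\big|\le4\sqrt d\,\|h\|\,\mathcal S_1(h)^{1/2}. \tag{2}
$$

Hence (1) is about $\frac\tau n\sum_{\ell\ge1} V_\ell(f)$: LOORF pays the same price for every order.

### 2.2 The Importance of Interactions

We compare estimators by the price they pay at each order. An *estimator* is any randomized algorithm that evaluates $f$ at most $n$ times, possibly adaptively, and returns a vector $\hat g$.

**Definition 2.1 (Profile).** Let $d\to\infty$ with $\delta$ fixed and $n=n(d)$. A sequence of estimators *achieves the profile* $(\Gamma_1,\Gamma_2,\dots)$, where $0\le\Gamma_\ell<\infty$, if for every fixed $L$

$$
\mathbb E\|\hat g-g\|^2\le\frac\tau n\Big(\sum_{\ell=1}^L\Gamma_\ell V_\ell(f)+o(1)\|f\|^2\Big)
$$

uniformly over all $f$ of order at most $L$. A profile is *safe* if $\Gamma_\ell\le1$ for all $\ell$.

If $n\to\infty$, LOORF achieves $(1,1,1,\dots)$. For fair bits, antithetic pairs achieve $(2,0,2,0,\dots)$, which is not safe.

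The samplers in [3, 4, 5, 6] run the same procedure independently in each variable. Such samplers cannot improve even the first entry, however large $n$ is.

**Proposition 2.1.** *Let all variables be Bernoulli with the same parameter, and write $X^i=(x^i_1,\dots,x^i_n)$. Suppose that $\hat g_i=\sum_jv^i_jf(x_j)$, where $\sum_jv^i_j=0$ and the pairs $(X^i,v^i)$ are i.i.d. over $i$, with any law. If $f(x)=x^1$ and $\mathbb E\hat g_1=g_1$, then*

$$
\mathbb E\|\hat g-g\|^2\ge\Big(1-\frac1d\Big)\frac{\tau}{n-1}\operatorname{Var}f .
$$

This covers ARM, DisARM, ARMS, and DBsurf with its one-dimensional debiasing factor. The error comes from accidental correlations between different variables, so the discrepancy has to be corrected jointly. All proofs are in Appendix A.

### 2.3 Alias-Cancelling Sampling

We first integrate a function $h$ of $d$ uniform variables. Binary expansion identifies $[0,1)^d$, up to a null set, with a group $G$ under digitwise addition modulo 2. Fix $q=2^k$ and write

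$$
G=(\mathbb F_2^k)^d\times G_0 .
$$

The first factor holds the first $k$ digits of each variable, which we call *coarse*. The factor $G_0$ holds all remaining digits.

The Walsh functions $\chi_a(y)=(-1)^{a\cdot y}$ form an orthonormal basis of $L^2(G)$, and we write $\hat h(a)$ for the coefficients of $h$. A frequency $a$ has coarse blocks $a_1,\dots,a_d$ and a remaining part $a_0$. Put

$$
\operatorname{supp}a=\{i\in[d]:a_i\ne0\},\qquad |a|=\max(1,\#\operatorname{supp}a),\qquad A_t=\{a\ne0:\ a_0=0,\ |a|\le t\}.
$$

Let $\Pi_t$ project onto the span of $1$ and $\{\chi_a:a\in A_t\}$. This span consists of the functions of order at most $t$ of the coarse digits.

A *rule of size $n$* is a random signed measure $w$ of total mass one with at most $n$ atoms. Its estimate is $I(h)=\sum_yw(y)h(y+z)$, where $z$ is an independent uniform shift. Every evaluation point is uniform, the estimate is unbiased, and Parseval's identity gives

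$$
n\operatorname{Var}I(h)=\sum_{a\ne0}\gamma(a)\hat h(a)^2,\qquad\gamma(a)=n\,\mathbb E\,\hat w(a)^2,\qquad \hat w(a)=\sum_yw(y)\chi_a(y). \tag{3}
$$

We call $\gamma$ the *gain*. Independent sampling has $\gamma\equiv1$. Below, $G_a$ is the subgroup of order $q^{|a|}$ formed by the coarse digits of the variables in $\operatorname{supp}a$.

> **Algorithm 1: Alias-Cancelling Sampling (ACsample)**
>
> **Input:** order $t\ge1$, resolution $q$, tolerance $\eta\in(0,\frac12]$.
>
> 1. Let $N=2^u$ be the least power of two with $N^2\ge2q^{2t}d^t/\eta^3$. Let $R=\lceil1/\eta\rceil$.
> 2. Draw independent uniform $z_1,\dots,z_u\in G$. The *aliases* are $\mathcal A=\{a\in A_t:\chi_a(z_1)=\dots=\chi_a(z_u)=1\}$. Redraw until $|\mathcal A|\le(qd)^t/(\eta N)$.
> 3. Give weight $1/N$ to each of the $N$ subset sums of $z_1,\dots,z_u$.
> 4. For each $a\in\mathcal A$, repeat $R$ times: draw a fresh uniform $y\in G$, and give weight $-\chi_a(y+v)/(Rq^{|a|})$ to $y+v$ for each $v\in G_a$.
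>
> **Output:** the weighted points.

**Proposition 2.2.** *Algorithm 1 gives a rule of size $(1+\eta)N\le5q^td^{t/2}\eta^{-3/2}$ with gain*

$$
\gamma(a)\le\mathbf 1[a\notin A_t]+7\eta|a|^t\qquad(a\neq0).
$$

Intuitively, independent samples spread a small discrepancy over all the frequencies of order at most $t$, of which there are about $d^t$. A random subgroup has the same expected total discrepancy, but concentrates it on about $d^t/N$ known aliases. Step 4 measures the coefficient of each alias by a finite difference and subtracts it. A difference sees only the interactions that contain all of its variables, so it adds little noise. The correction is cheap once $d^t/N\ll N$.

Taking $t=2m$ gives size $O(d^m)$. One further order can be removed without raising the exponent, by combining this rule with a second one that acts on a bounded number of random groups of variables.

**Theorem 2.3.** *Let $q\ge4$ be a power of two.*

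*(a) For each $m\ge1$ there is $C=C(m)$ with the following property. If $0<\varepsilon\le1$ and $n\ge(q/\varepsilon)^Cd^m$, there is a rule of size $n$ such that, for all $h\in L^2(G)$,*

$$
n\operatorname{Var}I(h)\le\|h-\Pi_{2m+1}h\|^2+\varepsilon\,\mathcal S_{4m+2}(h).
$$

*(b) If $n\ge q^8d$, there is a rule of size $n$ with equal weights such that, for an absolute constant $C$ and all $h\in L^2(G)$,*

$$
n\operatorname{Var}I(h)\le\|h-\Pi_3h\|^2+\frac Cq\operatorname{Var}h .
$$

The rules do not depend on $h$. For fixed $m$ they can be generated in time polynomial in $n$.

### 2.4 General Discrete Distributions

Take a rule of size $n-1$ from Theorem 2.3, using part (b) for $m=1$ and part (a) for $m\ge2$. Apply the inverse distribution function of $p_i$ to the $i$-th coordinate of each shifted point. This gives samples $x_j$ with weights $w_j$, and each sample has law $p$. With one more independent sample $x_0\sim p$ as a baseline, define

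$$
\hat g_{\rm AC}=\sum_jw_j\big(f(x_j)-f(x_0)\big)s(x_j).
$$

**Theorem 2.4.** *Let $\kappa=0$ if $m=1$, and $\kappa=4m+2$ if $m\ge2$. There is $C=C(m)$ such that, for $0<\varepsilon\le1$ and $n\ge(2/(\varepsilon\delta))^Cd^m$, the parameters of the rule can be chosen so that every $f$ satisfies*

$$
\mathbb E\hat g_{\rm AC}=g,\qquad 
\mathbb E\|\hat g_{\rm AC}-g\|^2\le\frac1n\Big(\mathbb E\big[(f^{>2m})^2\|s\|^2\big]+\varepsilon d\,\mathcal S_\kappa(f)\Big).
$$

The main term is the leading term of (1), with $f-\mathbb Ef$ replaced by the residual $f^{>2m}$. For $m=1$ the weights are equal and no smoothness is needed.

Theorem 2.3 also applies to autoregressive and other models that are sampled from $d$ independent uniforms. Orders are then counted in those uniforms.

### 2.5 Optimality

**Theorem 2.5.** *Let $m\ge0$ and $n=o(d^{m+1})$. Suppose that a sequence of estimators achieves the profile $(\Gamma_\ell)$, and that either the estimators are unbiased or $n/d\to\infty$. Then every finitely supported probability vector $(\lambda_r)_{r>m}$ satisfies*

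$$
\sum_{r,r'}\lambda_r\lambda_{r'}\Gamma_{r+r'-1}\ge1. \tag{4}
$$

*In particular, for all $\ell>2m$,*

$$
\Gamma_\ell\ge1\quad(\ell\text{ odd}),\qquad
\Gamma_\ell\ge1-\sqrt{(\Gamma_{\ell-1}-1)(\Gamma_{\ell+1}-1)}\quad(\ell\text{ even}). \tag{5}
$$

Above order $2m$, odd orders cannot be improved, and a saving at an even order is paid for at both neighbouring orders. Antithetic pairs of fair bits attain equality in the second inequality.

**Corollary 2.6.** *Let $m\ge1$, $n/d^m\to\infty$ and $n/d^{m+1}\to0$. ACsurf achieves the profile*

$$
(\underbrace{0,\dots,0}_{2m},1,1,1,\dots),
$$

*and every achievable safe profile is at least this one in every entry. For $m=0$ the same holds among unbiased estimators, with LOORF in place of ACsurf.*

For the upper bound, let $\varepsilon\to0$ slowly in Theorem 2.4. Then use (2) and the bound $\mathcal S_\kappa(f)\le L^\kappa\|f\|^2$ for $f$ of order at most $L$. For the lower bound, (5) forces a safe profile to equal one at the odd orders above $2m$, and then at the even ones.

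Theorem 2.5 also covers a fixed number of samples, the regime of [6]. There LOORF achieves $\Gamma_\ell=n/(n-1)$. At any odd order, an unbiased estimator can therefore save at most a fraction $1/n$ of its worst-case variance as $d\to\infty$.

### 2.6 Related Work

Stein [9] showed that Latin hypercube sampling asymptotically removes the additive part of an integrand. Owen [10] and Tang [11] extended this to order $t$ using orthogonal arrays of strength $t$. The first term in Theorem 2.3 is the limiting variance in this line of work, and the use of gains in (3) follows Owen [12].

The difference is the sample size. Orthogonal arrays need at least a constant times $d^{\lfloor t/2\rfloor}$ rows by Rao's bound, and BCH codes attain this order for fair bits [13]. General probabilities require many levels. In that case the BCH exponent is $t-1$, which was lowered to $t-2+1/(t-1)$ in large characteristic [14]. See [15] for arbitrary alphabets. Theorem 2.3 reaches Rao's order for any fixed number of levels, because it asks only for the variance of an orthogonal array.

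Square-root savings are known for some exact polynomial formulas. Examples are cubature from codes [16], signed spherical designs [17], and baseline Shapley values of low-order models [18]. These results concern exactness rather than the sharp variance on the remaining part of the function.

Adding runs to separate aliased effects is a classical idea in experimental design [19]. The differences in Step 4 are higher-order versions of local expectation gradients [20]. Our lower bound adapts the trace argument of Welch [21] to vector weights, and uses the standard Gaussian method for adaptive algorithms [22].

## 3 Examples

The following are consequences of the theorems. We report no numerical experiments.

### 3.1 Toy Problems

The benchmark $\|x-0.49\|^2$ used in [6] has order one. The benchmark $(\sum_ix^i-c)^2$ of [7] has order two, as does any pairwise energy on categorical variables. For all of these, LOORF has error asymptotic to $\frac\tau n\operatorname{Var}f$ as $n,d\to\infty$. By Theorem 2.4, equally weighted samples make the error $o(\frac\tau n\operatorname{Var}f)$ whenever $n/d\to\infty$.

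### 3.2 Smooth Decoders

Let $x$ be binary and $f(x)=\varphi(Ax)$. Suppose that $\|A\|_F$ and the operator norms of the first $\kappa$ derivatives of $\varphi$ are bounded independently of $d$. For $1\le|T|\le\kappa$, the mixed difference of $f$ in the variables $T$ is then $O(\prod_{i\in T}\|Ae_i\|)$. Hence, for $1\le j\le\kappa$,

$$
\sum_\ell\binom\ell jV_\ell(f)=\sum_{|T|=j}\sum_{S\supseteq T}\|f_S\|^2=O(\|A\|_F^{2j}).
$$

Thus $\mathcal S_\kappa(f)=O(1)$, and the remainder in Theorem 2.4 is $o(d/n)$ when $n\gg d^m$.

For instance, take i.i.d. biased bits and let $f$ be the cosine of their standardized sum. Writing $f$ as the real part of a product shows that $V_\ell(f)$ tends to $e^{-1}/\ell!$ for even $\ell$, and to zero for odd $\ell$. Asymptotically, ACsurf divides the variance of LOORF by more than $12$ when $n\gg d$, and by more than $380$ when $n\gg d^2$.

## 4 Conclusion

For $d^m\ll n\ll d^{m+1}$, dependent sampling can remove the interactions of order at most $2m$ from the variance of a discrete gradient estimator. It can remove nothing more without losing to Monte Carlo elsewhere.

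Three questions remain. Our constants are large and grow as probabilities approach zero, so a practical version needs further work. The exact behaviour at the transitions $n\asymp d^m$ is not determined here. Finally, for $m\ge2$ we use signed weights, which can amplify interactions of very high order. We do not know whether equal weights suffice there, as they do for $m=1$.

## References

[1] R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* 8, 1992.

[2] W. Kool, H. van Hoof, M. Welling. Buy 4 REINFORCE samples, get a baseline for free! ICLR workshop, 2019.

[3] M. Yin, M. Zhou. ARM: Augment-REINFORCE-merge gradient for stochastic binary networks. ICLR, 2019.

[4] Z. Dong, A. Mnih, G. Tucker. DisARM: An antithetic gradient estimator for binary latent variables. NeurIPS, 2020.

[5] A. Dimitriev, M. Zhou. ARMS: Antithetic-REINFORCE-multi-sample gradient for binary variables. ICML, 2021.

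[6] P. Mulet Arabi, A. Flowers, L. Mauch, F. Cardinaux. DBsurf: A discrepancy based method for discrete stochastic gradient estimation. arXiv:2309.03974.

[7] R. Z. Kunes, M. Yin, M. Land, D. Haviv, D. Pe'er, S. Tavaré. Gradient estimation for binary latent variables via gradient variance clipping. arXiv:2208.06124.

[8] B. Efron, C. Stein. The jackknife estimate of variance. *Ann. Statist.* 9, 1981.

[9] M. Stein. Large sample properties of simulations using Latin hypercube sampling. *Technometrics* 29, 1987.

[10] A. B. Owen. Lattice sampling revisited: Monte Carlo variance of means over randomized orthogonal arrays. *Ann. Statist.* 22, 1994.

[11] B. Tang. Orthogonal array-based Latin hypercubes. *J. Amer. Statist. Assoc.* 88, 1993.

[12] A. B. Owen. Monte Carlo variance of scrambled net quadrature. *SIAM J. Numer. Anal.* 34, 1997.

[13] A. S. Hedayat, N. J. A. Sloane, J. Stufken. *Orthogonal Arrays: Theory and Applications.* Springer, 1999.

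[14] S. Yekhanin, I. Dumer. Long nonbinary codes exceeding the Gilbert–Varshamov bound for any fixed distance. *IEEE Trans. Inform. Theory* 50, 2004.

[15] N. Harvey, A. Sahami. Explicit orthogonal arrays and universal hashing with arbitrary parameters. arXiv:2405.08787.

[16] G. Kuperberg. Numerical cubature using error-correcting codes. *SIAM J. Numer. Anal.* 44, 2006.

[17] T. Dillon. Fixed-strength spherical designs. arXiv:2502.06002.

[18] L. Hu, K. Wang. Computing SHAP efficiently using model structure information. arXiv:2309.02417.

[19] R. D. Meyer, D. M. Steinberg, G. Box. Follow-up designs to resolve confounding in multifactor experiments. *Technometrics* 38, 1996.

[20] M. Titsias, M. Lázaro-Gredilla. Local expectation gradients for black box variational inference. NeurIPS, 2015.

[21] L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory* 20, 1974.

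[22] J. F. Traub, G. W. Wasilkowski, H. Woźniakowski. *Information-Based Complexity.* Academic Press, 1988.

[23] J. W. P. Hirschfeld. *Finite Projective Spaces of Three Dimensions.* Oxford University Press, 1985.

## A Theory

We write $\mathbb E_i$ for averaging over the $i$-th variable, so that $\sum_i\|h-\mathbb E_ih\|^2=\mathcal S_1(h)$.

### A.1 Eq. (2): Replacing the squared score by its mean

Let $\beta_i=\|s_i\|^2-\mathbb E\|s_i\|^2$. This is centered, depends only on $x^i$, and satisfies $|\beta_i|\le2$. Therefore

$$
|\mathbb E[\beta_ih^2]|=\big|\mathbb E[\beta_i(h-\mathbb E_ih)(h+\mathbb E_ih)]\big|\le4\|h-\mathbb E_ih\|\,\|h\|.
$$

Sum over $i$ and apply Cauchy–Schwarz. ∎

### A.2 Proposition 2.1

Let $\bar X^i$ be $X^i$ with its empirical mean subtracted, and let $\Sigma=\mathbb E[\bar X^1(\bar X^1)^\top]$. This matrix has rank at most $n-1$, and $\bar X^1$ lies in its range almost surely. Since $v^i$ sums to zero, $\hat g_i=\langle v^i,\bar X^1\rangle$. Using the pseudoinverse and Cauchy–Schwarz,

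$$
g_1^2=\big(\mathbb E\langle\Sigma^{1/2}v^1,(\Sigma^+)^{1/2}\bar X^1\rangle\big)^2\le(n-1)\,\mathbb E[(v^1)^\top\Sigma v^1].
$$

For $i\ne1$ we have $g_i=0$, while independence gives $\mathbb E\hat g_i^2=\mathbb E[(v^1)^\top\Sigma v^1]$. The total error is thus at least $(d-1)g_1^2/(n-1)$. Finally, $g_1=\operatorname{Var}f=\tau/d$. ∎

### A.3 Proposition 2.2

Step 4 uses at most

$$
Rq^t|\mathcal A|\le\frac{2q^{2t}d^t}{\eta^2N}\le\eta N
$$

points. Together with $N\le2\sqrt2\,q^td^{t/2}\eta^{-3/2}$, this gives the stated size.

First ignore the redrawing in Step 2. At a frequency $b$, the points of Step 3 contribute

$$
\prod_{j=1}^u\frac{1+\chi_b(z_j)}2=:Z_b
$$

to $\hat w(b)$. For $b\ne0$, this is an indicator with mean $1/N$.

Write $a\preceq b$ if $a_i=b_i$ for all $i\in\operatorname{supp}a$. One repetition of Step 4 contributes

$$
-\frac1{Rq^{|a|}}\sum_{v\in G_a}\chi_{a+b}(y+v)=-\frac1R\,\mathbf 1[a\preceq b]\,\chi_{a+b}(y).
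$$

This vanishes at $b=0$, so $w$ has mass one. If $b\in A_t$, the repetitions with $a=b$ cancel $Z_b$. Hence, for $b\neq0$,

$$
\hat w(b)=\mathbf 1[b\notin A_t]Z_b-\sum_{\substack{a\in A_t,\ a\preceq b\\ a\ne b}}\frac{Z_a}R\sum_{r=1}^R\chi_{a+b}(y_{a,r}).
$$

Given $z_1,\dots,z_u$, the characters in this sum are independent centered signs. Each $a$ in the sum is determined by a nonempty subset of $\operatorname{supp}b$ of size at most $t$, and there are at most $|b|^t$ such subsets. It follows that

$$
\mathbb E\,\hat w(b)^2\le\frac1N\big(\mathbf 1[b\notin A_t]+\eta|b|^t\big).
$$

Since $|A_t|\le(qd)^t$, Markov's inequality shows that Step 2 accepts with probability at least $1-\eta$. Conditioning on acceptance multiplies the last bound by at most $1/(1-\eta)$. Multiply by the size $(1+\eta)N$ and use $\frac{1+\eta}{1-\eta}\le1+4\eta\le3$. ∎

The proof uses nothing about $G_0$ except that it is a product of copies of $\mathbb F_2$. We may therefore change the number of coarse blocks while keeping $G_0$.

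### A.4 Theorem 2.3

We use two operations on rules.

- The convolution of two independent rules has the product of their sizes and the product of their gains.
- Let a rule have size $n_0\le\eta n$. Averaging $\lfloor n/n_0\rfloor$ independent, independently shifted copies gives a rule of size $n$. Its gain is larger by a factor of at most $1/(1-\eta)$.

**Part (a).** Put $t=2m+1$, $\eta=\varepsilon/124$ and $M=\lceil q^{2t}\eta^{-5}\rceil$. Apply Proposition 2.2 with order $t$ on the group $(\mathbb F_2^k)^M\times G_0$. The resulting rule $w'$ has size

$$
1\le n_2\le5q^tM^{t/2}\eta^{-3/2}\le5\eta M^{m+1}.
$$

Choose an independent uniform map $c:[d]\to[M]$. Push $w'$ forward under

$$
(y_1,\dots,y_M,y_0)\mapsto(y_{c(1)},\dots,y_{c(d)},y_0)
$$

to obtain a rule $w_2$ on $G$. Then $\hat w_2(a)=\hat w'(a^c)$, where $a^c_j=\sum_{i:c(i)=j}a_i$ and $a^c_0=a_0$. We have $|a^c|\le|a|$, and $a\in A_t$ implies $a^c\in A_t\cup\{0\}$. Thus

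$$
\gamma_2(a)\le n_2\,\mathbb P(a^c=0)+\mathbf 1[a\notin A_t]+7\eta|a|^t. \tag{6}
$$

Suppose that $a\ne0$ and $a\notin A_{2m}$. If $a_0\neq0$, then $a^c\ne0$. Otherwise $|a|\ge2m+1$, and $a^c=0$ requires every value taken by $c$ on $\operatorname{supp}a$ to occur at least twice. When these values are revealed in order, at least $m+1$ of them must repeat an earlier one. A union bound gives

$$
\mathbb P(a^c=0)\le\binom{|a|}{m+1}\Big(\frac{|a|}M\Big)^{m+1}\le\frac{|a|^{2m+2}}{M^{m+1}} .
$$

Consequently (6) yields

$$
\gamma_2(a)\le\begin{cases}5n_2|a|^t,&a\in A_{2m},\\ \mathbf 1[a\notin A_t]+12\eta|a|^{2m+2},&a\notin A_{2m}.\end{cases}
$$

Let $w_1$ be an independent rule on $G$ from Proposition 2.2, with order $2m$ and tolerance $\eta/n_2$. Its size and gain satisfy

$$
n_1\le5q^{2m}(n_2/\eta)^{3/2}d^m,\qquad\gamma_1(a)\le\mathbf 1[a\notin A_{2m}]+\frac{7\eta}{n_2}|a|^{2m}.
$$

Multiplying in the two cases, the convolution $w_1*w_2$ has gain at most $\mathbf 1[a\notin A_t]+61\eta|a|^{4m+2}$.

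The number $n_2$ is polynomial in $q/\eta$ and does not depend on $d$. So $n_1n_2\le\eta n$ if $C(m)$ is large enough. Averaging gives a rule of size $n$ with

$$
\gamma(a)\le\mathbf 1[a\notin A_t]+124\eta|a|^{4m+2}.
$$

Each $\chi_a$ with $a\neq0$ is a single ANOVA term, of order at least $|a|$. Substitution in (3) proves (a).

**Part (b).** Identify $\mathbb F_2^k$ with the field $\mathbb F_q$, and index its characters as $y\mapsto(-1)^{\operatorname{Tr}(ay)}$.

We use the elliptic quadric in projective 3-space over $\mathbb F_q$ [23]. It has $q^2+1$ points, no three of them collinear. Exactly $q^2+1$ planes meet it in one point, and every other plane meets it in $q+1$ points. Let $o_1,\dots,o_d$ be independent and uniform on the $(q-1)(q^2+1)$ nonzero vectors of $\mathbb F_q^4$ that represent its points.

Let $Q=q^u$ be the least power of $q$ with $Q\ge q^2d$. Independently, choose $(\xi_1,\dots,\xi_d)$ uniformly among the tuples of nonzero, pairwise nonproportional vectors in $\mathbb F_q^u$.

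For each $(\alpha,\beta)\in\mathbb F_q^u\times\mathbb F_q^4$, take a point with coarse blocks $y_i=\alpha\cdot\xi_i+\beta\cdot o_i$ and with its own independent uniform $y_0$. Give these $Qq^4$ points equal weights.

If $a_0\ne0$, the independent fine digits give $\gamma(a)=1$. If $a_0=0$, then

$$
\gamma(a)=Q\,\mathbb P\Big(\sum_ia_i\xi_i=0\Big)\cdot q^4\,\mathbb P\Big(\sum_ia_io_i=0\Big).
$$

The first factor vanishes when $|a|\le2$. It is always at most $Q/(Q-qd)\le1/(1-1/q)$, because each $\xi_i$ is uniform on at least $Q-qd$ vectors given the others.

In the second factor, $a_io_i$ has the law of $o_i$ for every $i\in\operatorname{supp}a$. If $|a|=3$, the three vectors can sum to zero only if they represent the same point. The factor is then at most $q^4(q^2+1)^{-2}(q-1)^{-1}\le1/(q-1)$.

If $|a|\ge4$, Fourier inversion shows that the factor equals $\sum_\beta\phi(\beta)^{|a|}$, where $\phi(\beta)=\mathbb E(-1)^{\operatorname{Tr}(\beta\cdot o_1)}$. If $\beta\ne0$ and its plane contains $j$ points of the quadric, then

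$$
\phi(\beta)=\frac{qj-(q^2+1)}{(q-1)(q^2+1)} .
$$

For $j=q+1$ this is $1/(q^2+1)$. For the $(q-1)(q^2+1)$ vectors with $j=1$, its absolute value is at most $1/(q-1)$. The factor is therefore at most

$$
1+\frac{q^2+1}{(q-1)^3}+q^{-4}=1+O(1/q).
$$

We have shown that $\gamma(a)\le\mathbf 1[a\notin A_3]+O(1/q)$, uniformly in $a$. Since $Qq^4\le q^7d\le n/q$, averaging preserves this bound and the equal weights. Now apply (3). ∎

### A.5 Theorem 2.4

Put $t=2m+1$. A function $h$ of $x$ is also a function of the underlying uniforms, with the same ANOVA terms. We first show that

$$
\|h-\Pi_th\|^2\le\|h^{>t}\|^2+\frac t{q\delta^2}\operatorname{Var}h. \tag{7}
$$

Let $h_0=h-h^{>t}$, and let $\bar h_0$ be its conditional mean given the coarse digits. Then $\bar h_0$ lies in the range of $\Pi_t$, and $h_0-\bar h_0$ is orthogonal to $h^{>t}$. So it suffices to bound $\|h_0-\bar h_0\|^2$.

Let $x^{(i)}$ be obtained from $x$ by resampling the fine digits of the $i$-th uniform. The Efron–Stein inequality [8], applied given the coarse digits, says that

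$$
\|h_0-\bar h_0\|^2\le\tfrac12\sum_i\mathbb E\big(h_0(x)-h_0(x^{(i)})\big)^2 .
$$

Distinct categories $c,c'$ correspond to disjoint intervals, so at most one coarse cell overlaps both. The probability that the old and new values are $c$ and $c'$ is thus at most $1/q\le p_i(c)p_i(c')/(q\delta^2)$. Comparison with a full resampling of $x^i$ bounds the right side by

$$
\frac1{q\delta^2}\sum_i\|h_0-\mathbb E_ih_0\|^2\le\frac t{q\delta^2}\operatorname{Var}h,
$$

which proves (7).

Let $\varepsilon'$ be a sufficiently small multiple of $\varepsilon$, depending only on $m$. Let $q$ be the least power of two with $q\ge1/(\varepsilon'\delta^2)$. For large enough $C(m)$, Theorem 2.3 applies with size $n-1$ and tolerance $\varepsilon'$. Together with (7), it gives

$$
(n-1)\operatorname{Var}I(h)\le\|h^{>t}\|^2+O_m(\varepsilon')\,\mathcal S_\kappa(h). \tag{8}
$$

Condition on $x_0$ and put $\tilde f=f-f(x_0)$. The components of $\hat g_{\rm AC}$ are $I(\tilde fs_{i,c})$, where $s_{i,c}$ runs over the components of the block $s_i$. Since $\mathbb Es=0$, the conditional mean is $g$. It remains to sum (8) over these components.

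Multiplication by $s_{i,c}$ raises the order by at most one. Hence

$$
\sum_{i,c}\|(\tilde fs_{i,c})^{>t}\|^2\le\sum_{i,c}\|f^{>2m}s_{i,c}\|^2=\mathbb E\big[(f^{>2m})^2\|s\|^2\big].
$$

For $T\not\ni i$, the ANOVA terms of $\tilde fs_{i,c}$ indexed by $T$ and $T\cup\{i\}$ sum to $(\tilde f_T+\tilde f_{T\cup\{i\}})s_{i,c}$. As $\|s_i\|^2\le2$,

$$
\sum_c\mathcal S_\kappa(\tilde fs_{i,c})\le2\sum_S(|S|+1)^\kappa\|\tilde f_S\|^2\le2^{\kappa+1}\mathcal S_\kappa(f)+2(\mathbb Ef-f(x_0))^2 .
$$

The last square has mean $\operatorname{Var}f\le\mathcal S_\kappa(f)$. Summing over $i$ and averaging over $x_0$ gives

$$
(n-1)\,\mathbb E\|\hat g_{\rm AC}-g\|^2\le\mathbb E\big[(f^{>2m})^2\|s\|^2\big]+O_m(\varepsilon')\,d\,\mathcal S_\kappa(f).
$$

The first term is at most $2d\,\mathcal S_\kappa(f)$, and $1/n\le\varepsilon'$. Replacing $n-1$ by $n$ therefore only changes the constant in the second term. ∎

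### A.6 Theorem 2.5

We average the error over a Gaussian objective. Implied constants may depend on $\lambda$ and $\delta$, and $r$ ranges over the support of $\lambda$. Put

$$
\sigma=\frac s{\sqrt\tau},\qquad\rho(x,x')=\langle\sigma(x),\sigma(x')\rangle,\qquad\psi=\sigma\sum_r\lambda_r\|\sigma\|^{2r-2},\qquad W_\ell=\sum_{r+r'-1=\ell}\lambda_r\lambda_{r'} .
$$

Here $\|\sigma\|$ is the pointwise Euclidean norm. Let $J_\ell$ be independent tensors with i.i.d. standard Gaussian entries, and define

$$
F_\ell(x)=\langle J_\ell,\sigma(x)^{\otimes\ell}\rangle,\qquad F=\sum_\ell\sqrt{W_\ell}\,F_\ell .
$$

Then $F$ has bounded order and covariance $\sum_\ell W_\ell\rho^\ell$. Write $g(f)$ for the gradient belonging to an objective $f$.

**Step 1: moments.** The variable $\|\sigma\|^2$ is bounded, has mean one, and has variance $O(1/d)$. So the expected squared $L^2$ norm of $F_\ell$ is $\mathbb E\|\sigma\|^{2\ell}=1+o(1)$.

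The part of $F_\ell$ of order exactly $\ell$ consists of the monomials in $\ell$ distinct variables. Thus

$$
\mathbb EV_\ell(F_\ell)=\tau^{-\ell}\sum_{i_1,\dots,i_\ell\text{ distinct}}\ \prod_j\mathbb E\|s_{i_j}\|^2=1-O(1/d).
$$

It follows that $\mathbb EV_\ell(F)=W_\ell+o(1)$ for every $\ell$. By Definition 2.1, the average error on $F$ is at most

$$
\frac\tau n\Big(\sum_\ell W_\ell\Gamma_\ell+o(1)\Big). \tag{9}
$$

For independent $x,x'\sim p$, the variable $\rho(x,x')$ is a sum of $d$ independent centered terms of size $O(1/d)$. Hoeffding's inequality gives $\mathbb E|\rho|^{j}=O(d^{-j/2})$ for fixed $j$. Since $W_\ell=0$ for $\ell\le2m$,

$$
\mathbb E\|g(F)\|^2=\tau\sum_\ell W_\ell\,\mathbb E\rho^{\ell+1}=O(\tau d^{-m-1})=o(\tau/n). \tag{10}
$$

Finally, Jensen's inequality gives

$$
\mathbb E\langle s,\psi\rangle=\sqrt\tau\sum_r\lambda_r\mathbb E\|\sigma\|^{2r}\ge\sqrt\tau. \tag{11}
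$$

**Step 2: a rank inequality.** For any fixed points $x_1,\dots,x_n$ and vectors $v_1,\dots,v_n\in\mathbb R^D$,

$$
\Big(\sum_j\langle v_j,\psi(x_j)\rangle\Big)^2\le n\,\mathbb E\Big\|\sum_jv_jF(x_j)\Big\|^2. \tag{12}
$$

To see this, set

$$
P_j=\bigoplus_r\sqrt{\lambda_r}\;v_j\otimes\sigma(x_j)^{\otimes(r-1)},\qquad Q_j=\bigoplus_r\sqrt{\lambda_r}\;\sigma(x_j)^{\otimes r},\qquad B=\sum_jP_jQ_j^\top .
$$

Then $\operatorname{tr}B=\sum_j\langle v_j,\psi(x_j)\rangle$, and

$$
\|B\|_F^2=\sum_{j,j'}\langle v_j,v_{j'}\rangle\sum_\ell W_\ell\,\rho(x_j,x_{j'})^\ell=\mathbb E\Big\|\sum_jv_jF(x_j)\Big\|^2 .
$$

Since $B$ has rank at most $n$, we have $(\operatorname{tr}B)^2\le n\|B\|_F^2$.

**Step 3: adaptivity.** We may assume that exactly $n$ queries are made. Let $\mathcal T$ be the transcript, consisting of the internal randomness, the queried tuple $X$, and the observed values.

Given the internal randomness, the event that $X$ equals a particular tuple is determined by the values of the objective on that tuple. Conditioning a Gaussian objective on $\mathcal T$ is therefore the same as conditioning on those values with $X$ fixed in advance. In particular, the posterior covariance depends only on $X$.

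**Step 4: unbiased estimators.** Regard the identity matrix $\mathrm{Id}$ as a tensor of order two, and define a Gaussian vector $Y\in\mathbb R^D$ by

$$
Y_\nu=\sum_r\frac{\lambda_r}{\sqrt{W_{2r-1}}}\big\langle J_{2r-1},\,e_\nu\otimes\mathrm{Id}^{\otimes(r-1)}\big\rangle .
$$

This is well defined because $W_{2r-1}\ge\lambda_r^2$, and it satisfies $\mathbb E[YF(x)]=\psi(x)$.

For a fixed tuple $X$, write $Y_X=\mathbb E[Y\mid F(x_1),\dots,F(x_n)]=\sum_jv_jF(x_j)$ and $e(X)=\mathbb E\|Y_X\|^2$. By (12),

$$
e(X)=\mathbb E\langle Y_X,Y\rangle=\sum_j\langle v_j,\psi(x_j)\rangle\le\sqrt{n\,e(X)},
$$

so $e(X)\le n$. By Step 3, the posterior covariance of $Y$ has trace $\mathbb E\|Y\|^2-e(X)$. Hence $\mathbb E\|\mathbb E[Y\mid\mathcal T]\|^2\le n$. Using (11), unbiasedness and Cauchy–Schwarz,

$$
\sqrt\tau\le\mathbb E\langle g(F),Y\rangle=\mathbb E\langle\hat g,Y\rangle=\mathbb E\big\langle\hat g,\mathbb E[Y\mid\mathcal T]\big\rangle\le\sqrt{n\,\mathbb E\|\hat g\|^2}.
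$$

The average error equals $\mathbb E\|\hat g\|^2-\mathbb E\|g(F)\|^2$. By (10), it is at least $(1-o(1))\tau/n$.

**Step 5: arbitrary estimators with $n/d\to\infty$.** Let $\eta=\sqrt{d/n}$, let $\zeta$ be an independent standard Gaussian vector in $\mathbb R^D$, and use the objective

$$
f=F+\sqrt\eta\,\langle\zeta,\psi\rangle .
$$

The added term has bounded order and expected squared norm $O(\eta)=o(1)$, so (9) still applies.

By Step 3, the average error is at least the minimum, over fixed points $x_j$ and vectors $v_j$, of

$$
\mathbb E\Big\|\sum_jv_jf(x_j)-g(f)\Big\|^2=\mathbb E\Big\|\sum_jv_jF(x_j)-g(F)\Big\|^2+\eta\|\Delta\|_F^2,
$$

where $\Delta=\sum_jv_j\psi(x_j)^\top-\mathbb E[s\psi^\top]$.

If the second term is at least $\tau/n$, so is the sum. Otherwise

$$
|\operatorname{tr}\Delta|\le\sqrt D\,\|\Delta\|_F\le\sqrt{D\tau/(n\eta)}=o(\sqrt\tau),
$$

and (11) gives $\sum_j\langle v_j,\psi(x_j)\rangle\ge(1-o(1))\sqrt\tau$. By (12), (10) and the triangle inequality, the first term is then at least $(1-o(1))\tau/n$.

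**Step 6: conclusion.** In both cases, comparison with (9) gives $\sum_\ell W_\ell\Gamma_\ell\ge1$, which is (4).

A point mass at $r$ gives $\Gamma_{2r-1}\ge1$. Weights proportional to $1$ and $u>0$ at $r$ and $r+1$ give

$$
2(1-\Gamma_{2r})\le u^{-1}(\Gamma_{2r-1}-1)+u\,(\Gamma_{2r+1}-1).
$$

Taking the infimum over $u$ proves (5). ∎
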